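# Winning at Strategic Argumentation is PSPACE-Complete with Two Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of strategic argumentation depends on the number of propositional atoms, for dialogue games in ambiguity blocking Defeasible Logic with team defeat and an arbitrary acyclic superiority relation on labelled rules. Deciding who has a winning strategy, given the rules of both players, is PSPACE-complete with two atoms and polynomial with one. With $k$ atoms, deciding whether a player can move takes time $2^{O(k\log k)}$ times a polynomial. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor.

## 1 Introduction and Motivation

In strategic argumentation two parties take turns disclosing private rules, and each must leave a theory that proves her own thesis. Governatori et al. (2014a) showed that deciding whether a player has such a move is NP-complete. Maher (2014) showed that deciding whether she has a winning strategy is PSPACE-complete. Both results allow the language to grow with the dispute. Many disputes, however, bring a large body of evidence to bear on very few propositions. Consider this exchange between a proponent Pr and an opponent Op.

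> Pr: "No hearing is needed. The delivery note says that the goods arrived."
>
> Op: "The storeman says they did not, so the point is in dispute."
>
> Pr: "The carrier's log agrees with him, and it overrides the note. Again there is nothing to hear."
>
> Op: "But a customs record says that they did arrive."

Only two propositions occur: that the goods arrived, and that no hearing is needed. One party wants the first settled, no matter how, and the other wants it left in doubt.

We show that disputes of exactly this form are already PSPACE-complete. More generally, we establish how far the known hardness results survive a bound on the number of atoms. We use the logic and protocol of Governatori et al. (2014a), in which rules are identified by labels and superiority is acyclic but need not be transitive. ETH stands for the Exponential Time Hypothesis.

- Deciding the winner is PSPACE-complete with **two atoms**, even if every private rule is $\Rightarrow p$ or $\Rightarrow\neg p$. With $N$ private rules, exhaustive search takes time $2^{O(N)}$ up to polynomial factors, and ETH excludes $2^{o(N)}$ (Theorem 9).
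- Two atoms are optimal unless P = PSPACE, since the problem is polynomial with **one atom** (Theorem 11). It is also polynomial for any fixed number of atoms when priorities are given by numerical ranks (Theorem 12).
- With **$k$ atoms**, the existence of a move is decidable in time $2^{O(k\log k)}$ up to polynomial factors, and ETH excludes $2^{o(k\log k)}$ (Theorems 13 and 17). The lower bound holds although there are only $2^{O(k)}$ possible sets of conclusions.

Section 2 explains the problem by example, and Section 3 discusses earlier work. Sections 4 and 5 recall the logic and the game. Section 6 contains the reductions and the matching algorithms.

## 2 A Gentle Introduction to the Problem

Let $p$ stand for "the goods arrived" and $l$ for "no hearing is needed". Both parties know the rules

$$e_1: p\Rightarrow l,\qquad e_2:\neg p\Rightarrow l,\qquad e_3:\ \Rightarrow\neg l,\qquad m_0:\ \Rightarrow p, \tag{1}$$

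with $e_1>e_3$ and $e_2>e_3$. Every further piece of evidence is a rule $\Rightarrow p$ or $\Rightarrow\neg p$. A disclosed piece of evidence *stands* if nothing stronger has been disclosed. Then $l$ follows when all standing evidence points the same way, and $\neg l$ follows otherwise.

Suppose that the private rules are

$$R_{\mathsf{Pr}}=\{c:\ \Rightarrow p,\quad m_1:\ \Rightarrow\neg p\},\qquad R_{\mathsf{Op}}=\{y:\ \Rightarrow\neg p,\quad h:\ \Rightarrow\neg p\},$$

with $c>y$ and $m_1>m_0$. Op opens with $y$. Pr can restore $p$ by playing $c$, or establish $\neg p$ by playing $m_1$. Playing both is not a legal move. If she plays $c$, then Op plays $h$ and wins, because neither rule can ever be beaten. If she plays $m_1$, then Op has no move.

Now let $h$ be $\Rightarrow p$ instead. The outcomes are reversed: $c$ wins and $m_1$ loses.

Thus a rule that helps Pr now may prevent her from changing sides later. In our reduction Op forces her to change sides many times. The rules he must disclose to do so spell out a truth assignment.

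## 3 Related Work

The game and the problem of finding a move are due to Governatori et al. (2014a). NP-completeness was extended to the grounded semantics by Governatori et al. (2014b). Governatori, Maher and Olivieri (2021) survey the area.

The closest results to our main theorem are those of Maher (2014; 2016; 2020). He studies a player who has learned her adversary's private knowledge, and proves PSPACE-completeness of the winning strategy problem for defeasible rules, for abstract argumentation, and for play restricted to minimal moves. He reads the gap between this problem and ordinary play as resistance to espionage. To our knowledge, no earlier hardness result for these games bounds the number of atoms. With two atoms, our results widen the gap to P versus PSPACE.

Enforcing an order of play by punishing deviations is a standard device in reductions to games (Schaefer 1978). The difficulty here is that a move may contain any number of rules, and there are no spare atoms with which to detect a deviation or evaluate a formula.

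Lower bounds of the form $2^{\Omega(k\log k)}$ were studied systematically by Lokshtanov, Marx and Saurabh (2018). Kim and Gonçalves (2013) proved one for ordering constraints. Our second reduction groups the vertices of a 3-colouring instance, an idea also used by Cygan et al. (2016). It stores the colours in an increasing chain of sets, using the idea of write-once memory codes of Rivest and Shamir (1982).

## 4 Logic

We use the Defeasible Logic of Antoniou et al. (2001), as presented by Governatori et al. (2014a). A literal is an atom or its negation, and ${\sim}q$ is the complement of the literal $q$.

**Definition 1 (Theory).** A *rule* has a unique label, a finite set of literals as its antecedent, a literal as its consequent, and one of three types: strict ($\rightarrow$), defeasible ($\Rightarrow$) or defeater ($\leadsto$). A rule *for* $q$ has consequent $q$. A *theory* $(F,R,>)$ consists of a finite set $F$ of literals called facts, a finite set $R$ of rules, and an acyclic relation $>$ on $R$. We read $t>s$ as "$t$ is stronger than $s$".

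**Definition 2 (Proofs).** A *proof* is a finite sequence of lines $\pm\Delta q$ and $\pm\partial q$. At a given line, a rule is *applicable* if $+\partial a$ occurs earlier for every antecedent $a$. It is *discarded* if $-\partial a$ occurs earlier for some antecedent $a$. Each line must satisfy its condition below.

- $+\Delta q$: either $q\in F$, or some strict rule for $q$ has $+\Delta a$ earlier for every antecedent $a$.
- $-\Delta q$: $q\notin F$, and every strict rule for $q$ has $-\Delta a$ earlier for some antecedent $a$.
- $+\partial q$: either $+\Delta q$ occurs earlier, or all of the following hold:
  - (2.1) $-\Delta{\sim}q$ occurs earlier;
  - (2.2) some strict or defeasible rule for $q$ is applicable;
  - (2.3) every rule $s$ for ${\sim}q$ is discarded, or has an applicable rule $t$ for $q$ with $t>s$.
- $-\partial q$: $-\Delta q$ occurs earlier, and at least one of the following holds:
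  - (2.1) $+\Delta{\sim}q$ occurs earlier;
  - (2.2) every strict or defeasible rule for $q$ is discarded;
  - (2.3) some rule $s$ for ${\sim}q$ is applicable, and every rule $t$ for $q$ with $t>s$ is discarded.

The conclusions of a theory are computable in polynomial time (Maher 2001). We also need two standard properties.

**Lemma 3.** *(a) No theory proves both $+\#q$ and $-\#q$, for $\#\in\{\Delta,\partial\}$. (b) A theory that proves $+\partial q$ and $+\partial{\sim}q$ also proves $+\Delta q$ and $+\Delta{\sim}q$.*

*Proof.* (a) Proofs can be concatenated. The conditions for $+\#q$ and $-\#q$ can both be met only if a pair of opposite lines was completed earlier. Hence there is no first such pair.

(b) If one of the two definite conclusions holds, the other follows from (a) and clause (2.1). Suppose neither holds. Among the rules for $q$ or ${\sim}q$ whose antecedents are all defeasibly provable, choose a $>$-maximal one. It exists by (2.2) and is never discarded by (a). This contradicts (2.3). ∎

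Priorities are *ranked* if the rules carry integer ranks and, for rules with complementary consequents, $t>s$ holds exactly when $t$ has the greater rank. Empty and total superiority relations are special cases.

## 5 Dialogue Games

**Definition 4 (Game).** A *game* $G$ consists of a theory $(F,R,>)$, a critical literal $l$, and a partition of $R$ into common rules $R_{\mathsf{Com}}$ and private rules $R_{\mathsf{Pr}}$ and $R_{\mathsf{Op}}$. The theory must be consistent: it does not prove both $+\partial q$ and $+\partial{\sim}q$ for any $q$.

A *position* is a set $S$ with $R_{\mathsf{Com}}\subseteq S\subseteq R$. Its conclusions are those of $(F,S,>)$. The *thesis* of Pr is $l$ and that of Op is ${\sim}l$. A *move* in $S$ by the player with thesis $q$ is a set $X$ of that player's unplayed rules such that $S\cup X\vdash+\partial q$. It leads to $S\cup X$.

Play starts at $R_{\mathsf{Com}}$. Op opens if this position proves $+\partial l$, and Pr opens otherwise. The players alternate, and a player who cannot move loses.

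The original protocol also requires $R_{\mathsf{Com}}\vdash-\partial l$ when Pr opens. This can be tested beforehand, and our constructions satisfy it.

Positive definite conclusions persist when rules are added. By Lemma 3, every position is therefore consistent. It follows that every move is nonempty, so a play has at most $N=|R_{\mathsf{Pr}}|+|R_{\mathsf{Op}}|$ moves. We write $k$ for the number of atoms and $|G|$ for the size of the game.

### 5.1 The Two Problems

**Strategic Argumentation Problem**

INSTANCE: A game, a position, and the player to move.

QUESTION: Does that player have a move?

**Winning Strategy Problem**

INSTANCE: A game, including both sets of private rules.

QUESTION: Does Pr have a strategy that wins against every play of Op?

ETH implies that 3-SAT cannot be solved in time subexponential in the number of variables plus clauses. It also implies that 3-colourability of graphs with $M$ vertices cannot be decided in time $2^{o(M)}$ (Impagliazzo, Paturi and Zane 2001).

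## 6 Reductions

### 6.1 Two Atoms

Let $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$ be a quantified Boolean formula with $\varphi$ in conjunctive normal form. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973). By adding a dummy variable, we assume $Q_1=\forall$. For literals $\lambda_j\in\{x_j,\neg x_j\}$, let $\Phi[\lambda_1,\dots,\lambda_i]$ be the formula that remains when these literals are made true.

The transformation rests on three ideas.

- Op owns a *ladder* of rules that Pr cannot beat. Pr owns a *clock* just long enough to keep up with it. If she gets ahead, he climbs the ladder until she runs out.
- Whenever Pr changes sides, she must also advance a *marker*. Op loses if he beats the marker prematurely. He must therefore replace every other step of the ladder by a rule that sets a variable. For existential variables, Pr's choice of marker dictates the value.
- Finally Op challenges a clause. Pr can afford to answer only if one of his earlier rules already beats her answer.

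**Definition 5.** Put $T=2n+1$. The game $G_\Phi$ has no facts, critical literal $l$, and the common rules (1), with $e_1>e_3$ and $e_2>e_3$. Every rule about $p$ has a *level*. It is $\Rightarrow p$ (*positive*) if its level is even, and $\Rightarrow\neg p$ (*negative*) if its level is odd.

| Owner | Rules | Level |
|---|---|---|
| Op | ladder rules $h_t$, for $1\le t\le T$ | $t$ |
| Op | $y_\lambda$, for $\lambda\in\{x_i,\neg x_i\}$ and $1\le i\le n$ | $2i-1$ |
| Op | challenges $z_C$, for each clause $C$ | $T$ |
| Pr | clock rules $c_t$, for $1\le t\le T$ | $t$ |
| Pr | markers $m_t$, for $1\le t\le 2n$ | $t$ |
| Pr | answers $u_C$, for each clause $C$ | $T+1$ |

When $x_i$ is existential, $m_{2i-2}$ is replaced by two markers $m_{x_i}$ and $m_{\neg x_i}$ of level $2i-2$. The common rule $m_0$ is the marker of level 0. The remaining priorities are:

- **(S1)** Each rule of Op of level $t$ is stronger than $h_s$ whenever $s<t$ and $t-s$ is odd.
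- **(S2)** $c_{t+1}>c_t$, and $c_{2i}>y_\lambda$ for $\lambda\in\{x_i,\neg x_i\}$.
- **(S3)** Each marker of level $t+1$ is stronger than each marker of level $t$.
- **(S4)** For $1\le i\le n+1$, $h_{2i-1}$ is stronger than each marker of level $2i-2$. If $x_i$ is existential, then $y_{x_i}>m_{\neg x_i}$ and $y_{\neg x_i}>m_{x_i}$.
- **(S5)** $u_C>z_C$, and $y_\lambda>u_C$ whenever $\lambda\in C$.

To see that $>$ is acyclic, list the markers, the ladder, the challenges, the answers, the rules $y_\lambda$ and the clock, in that order, each group by increasing level. Every rule is stronger only than earlier ones. All priorities relate rules with complementary consequents. The theory is consistent by Lemma 3, since it has no facts or strict rules.

A rule about $p$ in a position $S$ is *beaten* if $S$ contains a stronger rule. Otherwise it *stands*. Some rule always stands, by acyclicity and the presence of $m_0$. Call $S$ *positive* or *negative* if all standing rules have that sign, and *mixed* otherwise.

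**Lemma 6.** *A position proves $+\partial l$ exactly when it is unmixed, and $+\partial\neg l$ exactly when it is mixed.*

*Proof.* Every line $-\Delta q$ is provable. In a positive position there is a rule for $p$ and all rules for $\neg p$ are beaten. This gives $+\partial p$, and then $+\partial l$ by $e_1>e_3$. The negative case uses $e_2$.

In a mixed position, clause (2.3) gives $-\partial p$ and $-\partial\neg p$. Thus $e_1$ and $e_2$ are discarded, and $e_3$ gives $+\partial\neg l$. Consistency gives the converses. ∎

Op therefore opens. His moves must produce mixed positions, and Pr's must produce unmixed ones.

Let $\mathrm{lev}(S)$ be the highest level of a rule of Op in $S$, or 0 if there is none. Three observations follow directly from (S1)–(S5):

- Pr cannot beat a ladder rule, and Op can beat it only from a higher level.
- The highest clock rule in $S$ stands.
- A highest marker in $S$ stands if its level is at least $\mathrm{lev}(S)$.

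The next lemma is the punishment for getting ahead.

**Lemma 7.** *Let $1\le a\le T$, and let Op be to move in a position $S$ that has the sign of level $a-1$. Suppose that $\mathrm{lev}(S)\le a$, that $h_a\notin S$, and that a rule $r$ of Pr of level at least $a+1$ stands. Then Op has a winning strategy.*

*Proof.* We use downward induction on $a$. Op plays $h_a$, which stands. So does $r$, because $h_a$ beats only rules of lower level. Their signs are opposite, so this is a move.

Pr cannot beat $h_a$. Any reply must therefore give the position the sign of level $a$, and must beat $r$. If $r$ is an answer, she has no stronger rule and loses. This covers $a=T$.

Otherwise $r$ is a clock rule or a marker. After any reply, a highest rule of that kind has level at least $a+2$ and stands. The hypotheses now hold for $a+1$. ∎

We can now prove that the transformation is correct.

**Theorem 8.** *Pr has a winning strategy in $G_\Phi$ if and only if $\Phi$ is true.*

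*Proof.* **Suppose that $\Phi$ is false.** Op plays in rounds $i=1,\dots,n+1$. Unless he has already won or can apply Lemma 7, the following hold at the start of round $i$:

- The position is positive and Op is to move.
- He has played exactly $y_{\lambda_1},h_2,\dots,y_{\lambda_{i-1}},h_{2i-2}$, and $\Phi[\lambda_1,\dots,\lambda_{i-1}]$ is false.
- The position contains a marker of level at least $2i-2$.

This is so for $i=1$. In round $i$, put $a=2i-1$. If a rule of Pr of level at least $2i$ stands, Lemma 7 applies, so assume that none does. Every highest marker stands and is therefore positive. Hence its level is exactly $2i-2$. Moreover, no clock rule of level at least $2i$ has been played.

*Round $i\le n$.* If $x_i$ is universal, Op chooses $\lambda_i$ so that the formula remains false. If it is existential, he chooses $\lambda_i$ so that $m_{\lambda_i}$ has been played. In that case the formula remains false for either value. He plays $y_{\lambda_i}$. This rule stands, and so does a marker of level $2i-2$, so the position is mixed.

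If Pr replies with a positive position, she must play $c_{2i}$. The highest clock rule then has level at least $2i$, and Lemma 7 applies with the same $a$.

If she replies with a negative position, she must play $m_{2i-1}$. The highest marker then stands and is negative. Op plays $h_{2i}$, which stands and beats no marker, so the position is again mixed. Any reply must make it positive and must include a marker of level at least $2i$. Round $i+1$ can begin.

*Round $n+1$.* Some clause $C$ contains none of $\lambda_1,\dots,\lambda_n$. Its answer $u_C$ has level $2n+2$ and would stand if played, so it has not been played. Op plays $z_C$. Both $z_C$ and $m_{2n}$ stand.

Pr cannot beat $m_{2n}$. Any reply must therefore make the position positive, and so must contain $u_C$. This answer stands, and Lemma 7 applies with $a=T$.

**Suppose that $\Phi$ is true.** We first note:

> (†) If $\mathrm{lev}(S)=t$ and the clock rules in $S$ are $c_1,\dots,c_t$, then every standing clock rule and every standing rule of Op has the sign of level $t$.

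Indeed, lower ladder rules of the opposite sign are beaten by (S1). Lower clock rules and lower rules $y_\lambda$ are beaten by (S2). No challenge has level below $t$.

Call a position *orderly* if all its answers are beaten and, for some $\mu$, its markers consist of exactly one on each level $0,\dots,\mu$. Among the markers, only the top one, of level $\mu$, can then stand. Moves of Op preserve orderliness. Writing $t=\mathrm{lev}(S)$, we distinguish three kinds of orderly position.

- *Free.* The clock rules are $c_1,\dots,c_t$. Either the top marker is beaten, or $t-\mu$ is even and at least 2.
- *Tied.* The clock rules are $c_1,\dots,c_t$, and $\mu=t\le 2n$. For $j=\lceil t/2\rceil$, Pr has recorded literals $\lambda_1,\dots,\lambda_j$ such that each $y_{\lambda_i}$ is in $S$ and $\Phi[\lambda_1,\dots,\lambda_j]$ is true. If the top marker is of the form $m_\lambda$, then $\Phi[\lambda_1,\dots,\lambda_j,\lambda]$ is also true.
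- *Final.* The position arises from a tied position with $t=2n$ by adding all answers and any rules of Op other than $h_T$.

Free and tied positions are unmixed by (†). A final position is orderly because the recorded literals satisfy every clause, so every answer is beaten. It is also positive: (†) deals with the clock and Op's rules up to level $2n$, every challenge is beaten, and $m_{2n}$ is positive.

We show that after any move of Op from a position of these kinds, Pr can return to one. Let $t'$ be the value of $\mathrm{lev}$ after his move.

*Case 1: the top marker is beaten.* Pr extends the clock to $c_{t'}$. The position is free.

*Case 2: the top marker stands and $\mu\le t'-2$.* Pr extends the clock to $c_{t'}$. If $t'-\mu$ is odd, she also plays a marker of level $\mu+1\le t'-2$. The position is free.

These cases cover all moves from free positions. A move from a final position must contain $h_T$, since otherwise the position remains final and hence positive. As $h_T>m_{2n}$, Case 1 applies. A move from a tied position must have $t'>t$, by (†). It remains to treat a move from a tied position with $t'=t+1$ that leaves the top marker standing.

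*Case 3: $t'$ is even.* Pr plays $c_{t'}$ and a marker of level $t'$. If there are two such markers, the next variable is existential, and she chooses one whose literal keeps the formula true. The position is tied.

*Case 4: $t'=2i-1<T$.* Since the top marker stands, Op has not played $h_{t'}$. He has therefore played some $y_\lambda$ of level $t'$. If $x_i$ is existential, the top marker must be $m_\lambda$, by (S4). For either quantifier, $\Phi[\lambda_1,\dots,\lambda_{i-1},\lambda]$ is true. Pr records $\lambda_i=\lambda$ and plays $c_{t'}$ and $m_{t'}$. The position is tied.

*Case 5: $t'=T$.* Since $m_{2n}$ stands, Op has not played $h_T$. Pr plays all remaining answers. The position is final.

Plays are finite, so Pr wins from every free, tied or final position with Op to move. When $\Phi$ is true, the initial position is tied. ∎

**Theorem 9.** *The Winning Strategy Problem is PSPACE-complete for games with two atoms, no facts, the four common rules (1), and private rules only of the forms $\Rightarrow p$ and $\Rightarrow\neg p$. For all games it is solvable in time $3^N|G|^{O(1)}$. Under ETH it is not solvable in time $2^{o(N)}|G|^{O(1)}$, even for these two-atom games.*

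*Proof.* A play has at most $N$ moves, each checkable in polynomial time. Depth-first search of the game tree therefore uses polynomial space. Backward induction examines at most $3^N$ pairs of nested positions.

The game $G_\Phi$ is constructible in polynomial time, so Theorem 8 gives PSPACE-hardness. Its number of private rules is linear in the number of variables plus clauses. Applying the construction to an existentially quantified 3-CNF formula, with a dummy first variable, gives the ETH bound. ∎

Knowing who wins does not remove the difficulty.

**Corollary 10.** *Suppose a polynomial-time algorithm finds a winning opening move in every two-atom game that has one. Then P = PSPACE.*

*Proof.* Given a closed quantified formula $\Psi$, put $\forall x_1((x_1\to\Psi)\wedge(\neg x_1\to\neg\Psi))$ into prenex conjunctive form $\Phi$, using innermost existential variables to name subformulas. Exactly one of $\Phi[x_1]$ and $\Phi[\neg x_1]$ is true. Thus $\Phi$ is false, and Op has a winning opening move $X$.

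If $X$ contains $h_1$ or a rule of level at least 2, Cases 1 and 2 give Pr a free position. Otherwise, if $X$ contains $y_\lambda$ with $\Phi[\lambda]$ true, the reply in Case 4 gives her a tied position. Hence $X=\{y_\lambda\}$ with $\Phi[\lambda]$ false, and this reveals the truth value of $\Psi$. ∎

### 6.2 One Atom and Ranked Priorities

We next show that the reduction needs both its second atom and its freedom in choosing priorities.

**Theorem 11.** *The Winning Strategy Problem is solvable in polynomial time for games with one atom.*

*Proof.* The *shape* of a strict rule is its antecedent together with its consequent. There are eight shapes, four for each consequent. Let $\Sigma(S)$ be the set of shapes of the strict rules in $S$. Write $S'\succeq_q S$ if $\Sigma(S')=\Sigma(S)$ and $S'$ arises from $S$ by adding rules for $q$ and removing rules for ${\sim}q$.

We claim that $S\vdash+\partial q$ and $S'\succeq_q S$ imply $S'\vdash+\partial q$. By Lemma 3 and consistency, a proof in $S$ contains neither $-\partial q$ nor $+\partial{\sim}q$. Its $\Delta$-lines depend only on $F$ and $\Sigma(S)$. Its other lines are $+\partial q$ and $-\partial{\sim}q$, whose conditions survive the permitted additions and removals. The same sequence is thus a proof in $S'$.

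Call a move $X$ in $S$ by the player with thesis $q$ *canonical* if:

1. afterwards she has played all her rules for $q$ that are non-strict or have a shape in $\Sigma(S\cup X)$; and
2. the rules for ${\sim}q$ in $X$ are strict and have distinct shapes outside $\Sigma(S)$.

From any move $X$ we obtain a canonical move $X'$ with $S\cup X'\succeq_q S\cup X$. Add the rules required by the first condition, and among the rules for ${\sim}q$ retain only one strict rule of each new shape.

If $X$ is winning, so is $X'$. The player plays $X'$, imagines having played $X$, and keeps the real position $\succeq_q$ the imagined one. Every real move of her adversary is also a move in the imagined game, by the claim applied to ${\sim}q$. She takes her winning reply there and plays those of its rules that are still unplayed. This preserves the relation and is a move, by the claim applied to $q$.

Backward induction may therefore be restricted to canonical moves. After such moves, the rules a player has disclosed are determined by the value of $\Sigma$ after her last move, if any, and by at most four rules against her thesis. There are thus $O(N^8)$ positions to consider, and they can be enumerated in polynomial time. ∎

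**Theorem 12.** *For every fixed $k$, the Winning Strategy Problem is solvable in polynomial time for games with $k$ atoms and ranked priorities.*

*Proof.* The *form* of a rule consists of its antecedent, type and consequent. There are at most $K=6k\,4^k$ forms. Suppose a position contains distinct rules $r$ and $r'$ of the same form, with the rank of $r'$ at least that of $r$. Removing $r$ changes none of the conditions in Definition 2. Wherever $r$ is a witness, so is $r'$, and any universal requirement met by $r'$ is met by $r$.

The conclusions of a position therefore depend only on its *profile*, the highest rank played for each form, if any. There are at most $(|R|+1)^K$ profiles. The profiles reachable in one move are obtained by adding at most one of the player's rules of each form. It does not matter whether these rules were played before, since adding them again changes nothing. Every move increases the profile, so backward induction on profiles decides the game. ∎

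### 6.3 A Single Move

The Strategic Argumentation Problem behaves differently. It is polynomial for every fixed number of atoms, whatever the priorities.

**Theorem 13.** *The Strategic Argumentation Problem can be solved, and a move found if one exists, in time $2^{O(k\log k)}|G|^{O(1)}$.*

*Proof.* Repeated lines can be deleted from a proof. There are $8k$ possible lines, and hence $2^{O(k\log k)}$ sequences without repetition. For each sequence containing the required conclusion, we test whether some choice of private rules makes it a proof.

The sequence determines which rules would be applicable or discarded at each line. The condition for a line about an atom $a$ concerns only the rules for $a$ and $\neg a$. The choice of rules can therefore be made separately for each atom.

At most eight lines concern $a$. For each of them, choose which alternative of its condition holds. Also choose the witnessing rule in $+\Delta$, in clause (2.2) of $+\partial$, or in clause (2.3) of $-\partial$, as appropriate. There are polynomially many choices per atom. Apart from tests on $F$ and on the sequence itself, what remains is a conjunction of requirements of three kinds:

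- a given rule is present;
- a given rule is absent;
- if a rule $s$ is present, then some member of a given set of rules is present.

Rules already played are required to be present. Start with all available rules for $a$ and $\neg a$ that are not required to be absent. Repeatedly delete any $s$ whose implication fails. The remaining set satisfies all implications and contains every solution. A solution therefore exists exactly when this set contains all rules required to be present. ∎

The algorithm guesses the order of the conclusions as well as the conclusions themselves. To show that this cost is unavoidable under ETH, we pass through an ordering problem.

**Definition 14 (Paired Scheduling).** An instance consists of a finite set $E$ of *events*, partitioned into ordered pairs $(\alpha,\beta)$. Each pair has a list of *options* $(A,B)$ with $A,B\subseteq E$. A *solution* chooses one option for each pair and a linear order on $E$, such that all events in $A$ precede $\alpha$ and all events in $B$ precede $\beta$.

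**Lemma 15.** *Paired Scheduling with $K$ pairs reduces in polynomial time to the Strategic Argumentation Problem with $3K+1$ atoms, no facts, only defeasible rules, and ranked priorities.*

*Proof.* The atoms are the events, one new atom $a$ for each pair, and $l$. For a pair $(\alpha,\beta)$, introduce the following common rules of rank 0:

$$\Rightarrow\alpha,\qquad a\Rightarrow\neg\alpha,\qquad \Rightarrow\beta,\qquad \neg a\Rightarrow\neg\beta,\qquad a\Rightarrow a,\qquad \neg a\Rightarrow\neg a.$$

For its $j$th option $(A_j,B_j)$, where $j\ge1$, give Pr two rules of rank $j$:

$$s_j: A_j\Rightarrow\neg a,\qquad s'_j: B_j\Rightarrow a.$$

Finally, give Pr the rule $E\Rightarrow l$, of rank 0. Op has no rules. The common theory proves $-\partial l$, and we ask whether Pr has an opening move.

Given a solution, she plays $E\Rightarrow l$ and the two rules of each chosen option. Start a proof with all lines $-\Delta q$, and go through the events in order. When $\alpha$ is reached, the chosen rule $s_j$ is applicable and no played rule for $a$ is stronger. We obtain $-\partial a$ and then $+\partial\alpha$. Events $\beta$ are treated symmetrically. At the end we obtain $+\partial l$.

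Conversely, take a proof of $+\partial l$ after some move. It contains $+\partial e$ for every event $e$. Order the events by the first occurrences of these lines. For each pair, $-\partial a$ must precede $+\partial\alpha$, and $-\partial\neg a$ must precede $+\partial\beta$. By Lemma 3(a), neither $a\Rightarrow a$ nor $\neg a\Rightarrow\neg a$ is ever applicable.

Consider the first occurrence of $-\partial a$. Clause (2.1) fails because there are no positive definite conclusions. Clause (2.2) fails because $a\Rightarrow a$ is not yet discarded. So (2.3) holds with some played rule $s_j$, and all of $A_j$ precedes $\alpha$. Likewise, the first $-\partial\neg a$ is justified by some $s'_i$, and all of $B_i$ precedes $\beta$.

Both rules become applicable, so neither is ever discarded. The two uses of (2.3) then show that neither is stronger than the other. Hence $i=j$, and these options form a solution. ∎

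The final step fits a graph with $M$ vertices into $O(M/\log M)$ pairs.

**Lemma 16.** *From a graph $H$ with $M$ vertices one can construct, in time $2^{O(M/\log M)}$, an instance of Paired Scheduling with $O(M/\log M)$ pairs that has a solution exactly when $H$ is 3-colourable.*

*Proof.* We may assume $M\ge3^9$. Let $d$ be the largest integer with $3^d\le M^{1/3}$, and put

$$w=3^{d-2},\qquad b=\lceil M/(wd)\rceil,\qquad U=\{1,\dots,b\}\times\mathbb Z_3^d .$$

Add isolated vertices so that the vertex set splits into parts $V_1,\dots,V_w$ of $bd$ vertices each.

**Encoding colourings by chains.** Call the elements of $U$ *cells*. For $Z\subseteq U$, define $\mathrm{val}(Z)\in(\mathbb Z_3^d)^b$ by taking its $j$th component to be $\sum_{(j,g)\in Z}g$. After numbering the vertices of each part, we can read $\mathrm{val}(Z)$ as a colouring of any part.

For $t<t'$, call $(Z,Z')$ *proper for* $(t,t')$ if $|Z|=2bt$, $|Z'|=2bt'$, and the colourings $\mathrm{val}(Z)$ of $V_t$ and $\mathrm{val}(Z')$ of $V_{t'}$ properly colour the subgraph induced by $V_t\cup V_{t'}$. A *proper chain* is a chain $Z_1\subseteq\dots\subseteq Z_w\subseteq U$ in which $(Z_t,Z_{t'})$ is proper for $(t,t')$ whenever $t<t'$.

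Since $w\ge2$, a proper chain gives a 3-colouring of $H$. Conversely, fix a 3-colouring and put $Z_0=\emptyset$. To make $\mathrm{val}(Z_t)$ equal the colouring of $V_t$, we must change each component $j$ of $\mathrm{val}(Z_{t-1})$ by some $g\in\mathbb Z_3^d$. We do so by adding two distinct unused cells $(j,x)$ and $(j,g-x)$. A value $x$ is excluded only if one of these cells is already used or $2x=g$. At most $4(t-1)+1<3^d$ values are excluded, so a suitable $x$ exists. This produces a proper chain.

**Encoding chains by schedules.** Use three families of pairs.

1. For each cell $v$, take a pair $(\alpha_v,\beta_v)$. For each $\tau\in\{1,\dots,w+1\}$ it has the option
$$\big(\{\gamma_{t,t'}:t<\tau,\ t'\ne t\},\ \{\delta_t:t\ge\tau\}\big).$$
2. For $1\le t<t'\le w$, take a pair $(\gamma_{t,t'},\gamma_{t',t})$. For each $(Z,Z')$ proper for $(t,t')$ it has the option
$$\big(\{\alpha_v:v\in Z\},\ \{\alpha_v:v\in Z'\}\big).$$
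3. For $1\le t\le w$, take a pair $(\delta_t,\delta'_t)$. For each $W\subseteq U$ of size $|U|-2bt$ it has the option
$$\big(\{\beta_v:v\in W\},\ \emptyset\big).$$

Suppose there is a solution. Let $\tau(v)$ be the value chosen for the cell $v$, and put $Z_t=\{v:\tau(v)\le t\}$. These sets form a chain.

Let $W$ be the set chosen for $t$. For $v\in W$, the event $\beta_v$ precedes $\delta_t$, which forces $\tau(v)>t$. Hence $|Z_t|\le2bt$.

Let $(Z,Z')$ be chosen for $(t,t')$. For $v\in Z$, the event $\alpha_v$ precedes $\gamma_{t,t'}$, which forces $\tau(v)\le t$. Thus $Z\subseteq Z_t$, and comparing sizes gives $Z=Z_t$. In the same way $Z'=Z_{t'}$. The chain is proper.

Conversely, take a proper chain. Let $\tau(v)$ be the least $t$ with $v\in Z_t$, or $w+1$ if there is none. Choose the options given by $\tau(v)$, by $(Z_t,Z_{t'})$ and by $U\setminus Z_t$. List the events as follows, omitting any that do not exist.

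- For $t=1,\dots,w+1$, list the $\alpha_v$ with $\tau(v)=t$, followed by all $\gamma_{t,t'}$ with $t'\ne t$.
- Then, for $t=w+1,\dots,1$, list $\delta_t$, followed by the $\beta_v$ with $\tau(v)=t$.
- Finally, list all $\delta'_t$.

This order meets every chosen option.

**Size.** We have $|U|=b\,3^d\le 9M/d+3^d=O(M/\log M)$ and $w^2\le M^{2/3}$. There are therefore $|U|+\binom w2+w=O(M/\log M)$ pairs. Each list can be generated in time $4^{|U|}M^{O(1)}$. ∎

**Theorem 17.** *Under ETH, the Strategic Argumentation Problem cannot be solved in time $2^{o(k\log k)}|G|^{O(1)}$, even for Pr's opening move in games with no facts, only defeasible rules, and ranked priorities.*

*Proof.* Lemmas 15 and 16 turn a graph with $M$ vertices into an instance with $k=O(M/\log M)$. Both its size and the time needed to construct it are $2^{O(M/\log M)}$. Since $k\log k=O(M)$, such an algorithm would decide 3-colourability in time $2^{o(M)}$. ∎

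### 6.4 Discussion

The game $G_\Phi$ contains many rules that differ only in their labels and priorities. To make them syntactically distinct, one can give each rule about $p$ its own indisputable fact as a premise. The game is unchanged, and $p$ and $l$ remain the only atoms that are not facts.

Theorem 9 also holds when Op need only prove $-\partial l$. In $G_\Phi$ this conclusion is provable exactly in the mixed positions, so his moves are the same.

The two lower bounds have different sources. The two-atom reduction uses team defeat, ambiguity blocking and non-transitive priorities, but no circular rules. We do not settle the complexity for a fixed number of atoms when $>$ is an arbitrary partial order, or in other variants of Defeasible Logic. The reduction for a single move needs only ranked priorities, but it uses circular rules and instances of size $2^{O(k)}$.

## 7 Summary

A small language makes it easy to find a move. With $k$ atoms the cost is $2^{O(k\log k)}$ times a polynomial, and under ETH the exponent cannot be reduced to $o(k\log k)$.

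A small language does not make it easy to win. With arbitrary acyclic priorities, deciding the winner is polynomial for one atom and PSPACE-complete for two. Hardness holds even when the whole dispute concerns whether the evidence settles a single proposition.
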